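# A Short Proof of the Approximation Scheme for Probabilistic Truth Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Ye gave a $(1+\epsilon)$-approximation for minimizing $\sum_{p\in P} f(\|x-p\|)$ in high dimension, where $f$ is any monotone, polynomially growing cost function, and applied it to probabilistic truth discovery. Their argument samples an affine subspace, guesses a length scale and searches a grid. We give a short, self-contained proof that needs none of these steps. The candidate solutions are exponential moving averages of uniform samples, and the only geometry used is the triangle inequality and the expansion of one square. The proof also lowers the sample size and makes the running time linear in the input size.

**Keywords:** geometric optimization, truth discovery, high dimension, uniform sampling

## 1 Introduction

In truth discovery, $n$ sources of unknown reliability each report a vector in $\mathbb R^d$, and the task is to estimate the vector they were observing. Li, Xu and Ye [10] showed that maximum likelihood estimation in a Gaussian model leads to a problem of the form

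$$\min_{x\in\mathbb R^d} G(x),\qquad G(x)=\sum_{p\in P} f(\|x-p\|),$$

where $P$ is the set of reports and $f$ is non-convex. Two lines of earlier work are relevant to this problem.

**Sampling a subspace.** Bădoiu, Har-Peled and Indyk [3] showed that the affine span of a small sample contains an approximate 1-median. The proof in [10] extends this method to general $f$ in five parts:

- a case analysis that selects a length $L$;
- a core-set theorem on the distance from the optimum to the span;
- a constant-factor approximation, computed in quadratic time;
- an enumeration of guesses for $L$;
- a grid in the span for each guess.

Our comparisons and theorem numbers refer to the conference version of [10].

**Moving toward badly served points.** Many algorithms improve a center by moving it toward an input point. Bădoiu and Clarkson [2] do so with predetermined step sizes for the minimum enclosing ball, and Ding [5] combines their core-set method with sampling to handle outliers. Kalantari's triangle algorithm [8] approaches a known target by moving toward a *pivot*, an input point at least as close to the target as to the current iterate. Abbasi et al. [1] sample badly served points for clustering with norm objectives. Cheng, Mo and Ding [4] and Gelten et al. [6] obtain candidate centers by enumerating runs of a subgradient method.

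The closest result to ours is due to Shenmaier [11] (see also the account in [12]). He constructs $n^{O(\log(1/\epsilon)/\epsilon)}$ candidates such that any center can be replaced by one of them while its distance to each input point grows by a factor of at most $1+\epsilon$. This handles non-convex costs, but the number of candidates grows with $n$, whereas in [10] it does not.

### 1.1 Our Results

The main result of [10], printed there as Theorem 3, concerns monotone costs of proportional degree $\alpha$ (defined in Section 3.1). It states that from $O(\log(1/\epsilon)/\epsilon^{3+\alpha})$ random samples one can build $2^{(1/\epsilon)^{O(1)}}$ candidates, in time $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$, so that with constant probability some candidate is a $(1+\epsilon)$-approximate solution.

We prove this for the same class of costs, with the following bounds (Theorem 3).

| | Li, Xu and Ye | This paper |
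|---|---|---|
| Samples | $O(\log(1/\epsilon)/\epsilon^{3+\alpha})$ | $O(\log^2(1/\epsilon)/\epsilon^{2+\alpha})$ |
| Candidates | $2^{(1/\epsilon)^{O(1)}}$ | $2^{O(\log^2(1/\epsilon)/\epsilon)}$ |
| Construction time | $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$ | $2^{O(\log^2(1/\epsilon)/\epsilon)}\,d$ |

Their truth discovery theorem follows (Theorem 1). Our construction never evaluates $f$ or its inverse.

The core-set statement printed as Theorem 2 in [10] is replaced by our Theorem 2. Remark 2 shows that one clause of the printed statement fails if read literally.

As in [10], $\alpha$ is treated as a constant, and drawing a sample, performing an arithmetic operation or evaluating $f$ takes unit time. In asymptotic bounds, logarithms are taken to be at least $1$.

### 1.2 Our Techniques

Suppose an input point $p$ is noticeably closer to the optimum than to the current point $x$. Then moving a *fixed fraction* $\eta$ of the way from $x$ to $p$ shrinks the squared distance to the optimum by a factor $1-\eta$. If there are many such points, a uniform sample finds one. If there are few, and the walk started near the optimum, then $x$ is already an approximate solution.

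The ingredients have precedents. Sampling in batches to shrink the distance to the optimum comes from [3], and measuring progress against a low quantile of the distances comes from [10]. We take the word "pivot" from [8], and steps of this kind go back at least to Gilbert [7]. Contraction by means of badly served points is, as we recall it, also the idea behind [11].

The simplification comes from the fact that one fraction $\eta$ works at every length scale. The algorithm can therefore list the possible iterates exactly. It has no scale to estimate and no grid to build, two steps that are needed in [10] and, for the 1-median, in [3, 9].

## 2 Problem Formulation and Main Results

### 2.1 Probabilistic Truth Discovery

In the model of [10], source $i$ reports $p_i\sim\mathcal N(x,\sigma_i^2I_d)$. The truth $x$ and the values $\sigma_i$ are unknown, subject to $\sigma_i\ge\sigma_0$ for a given $\sigma_0>0$. For fixed $x$, the likelihood is largest at $\sigma_i=\max\{\sigma_0,\|x-p_i\|/\sqrt d\}$. In units where $\sigma_0=1/\sqrt d$, the negative log-likelihood then equals a constant plus $\frac d2\sum_i f_{truth}(\|x-p_i\|)$, where

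$$f_{truth}(\ell)=\begin{cases}\ell^2 & 0\le \ell<1,\\ 1+\ln \ell^2 & \ell\ge1.\end{cases}$$

The following theorem is derived from Theorem 3 in Section 3.3.

**Theorem 1.** *Given $n$ points $P$ in $\mathbb R^d$ and $0<\epsilon\le1$, a $(1+\epsilon)$-approximate minimizer of $\sum_{p\in P}f_{truth}(\|x-p\|)$ can be found with probability at least $1/2$ in time $2^{O(\log^2(1/\epsilon)/\epsilon)}nd$. In particular, the time is $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$.*

## 3 Solution for the General 1-Center Optimization Problem

### 3.1 General description of the algorithm

Let $P$ consist of $n$ points of $\mathbb R^d$, counted with multiplicity, and let $p_{opt}$ minimize $G(x)=\sum_{p\in P}f(\|x-p\|)$. Of the assumptions on $f$ made in [10], we use only the following.

*Property 1.* (Monotonicity) $f$ is non-negative and non-decreasing on $[0,\infty)$.

*Property 2.* (Sub-proportionality) For some $\alpha\ge1$, we have $f(c\ell)\le c^\alpha f(\ell)$ for all $c\ge1$ and $\ell\ge0$. The least such $\alpha$ is the *proportional degree* of $f$.

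Given $0<\epsilon\le 1$, set

$$\eta=\frac{\epsilon}{4\alpha},\qquad \gamma=\eta^{\alpha+1},\qquad k=\Big\lceil\frac2\eta\ln\frac1\eta\Big\rceil,\qquad b=\Big\lceil\frac{\ln(2k+2)}{\gamma}\Big\rceil .$$

The algorithm is as follows.

1. Draw batches $X_0,\dots,X_k$ of $b$ points each, all independently and uniformly from $P$. Call the whole sample $X$.
2. Let $Y_0=X_0$, and for $t=1,\dots,k$ let
$$Y_t=\{(1-\eta)y+\eta p:\ y\in Y_{t-1},\ p\in X_t\}.$$
3. Output $Y=Y_0\cup\dots\cup Y_k$.

### 3.2 Pivots and good points

The algorithm commutes with translations, so in the analysis we assume $p_{opt}=0$. Call $p\in P$ a *pivot* for $x\in\mathbb R^d$ if

$$\|p\|<(1-\eta)\|x-p\|.$$

**Lemma 1.** *If $p$ is a pivot for $x$, then*

*(a) $\|p\|<\|x-p\|<\|x\|/\eta$;*

*(b) $\|(1-\eta)x+\eta p\|^2\le(1-\eta)\|x\|^2$.*

*Proof.* The first inequality in (a) is immediate. The second follows from $\|x\|\ge\|x-p\|-\|p\|>\eta\|x-p\|$. For (b), expanding both sides verifies the identity

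$$\|(1-\eta)x+\eta p\|^2=(1-\eta)\|x\|^2+\eta\Big[\|p\|^2-(1-\eta)\|x-p\|^2\Big],$$

and the bracket is negative for a pivot. □

Let $r$ be the $\lceil\gamma n\rceil$-th smallest of the numbers $\|p\|$, $p\in P$. This radius appears only in the analysis. By its definition,

$$\#\{p\in P:\|p\|<r\}\;<\;\gamma n\;\le\;\#\{p\in P:\|p\|\le r\}.\tag{1}$$

Call $x$ *good* if $\|x\|\le r$ and $x$ has fewer than $\gamma n$ pivots.

**Lemma 2.** *If $x$ is good, then $G(x)\le(1+\epsilon)G(0)$.*

*Proof.* A non-pivot $p$ has $\|x-p\|\le\|p\|/(1-\eta)$, so it contributes at most $(1-\eta)^{-\alpha}f(\|p\|)$ to $G(x)$. A pivot has $\|x-p\|<r/\eta$ by Lemma 1(a), so it contributes at most $\eta^{-\alpha}f(r)$. Since $\gamma\eta^{-\alpha}=\eta$, summing gives

$$G(x)\le(1-\eta)^{-\alpha}G(0)+\eta\, n f(r).$$

By (1) and $\gamma\le 1/2$, at least $n/2$ points have $\|p\|\ge r$, so $nf(r)\le2G(0)$. By Bernoulli's inequality, $(1-\eta)^\alpha\ge1-\alpha\eta=1-\epsilon/4$. Therefore

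$$G(x)\le\Big(\frac1{1-\epsilon/4}+2\eta\Big)G(0)\le\Big(1+\frac\epsilon3+\frac\epsilon2\Big)G(0)\le(1+\epsilon)G(0).\qquad\square$$

### 3.3 Main result

It remains to show that the algorithm produces a good point. This step does not involve $f$.

**Theorem 2 (Core-set).** *With probability at least $1/2$, both of the following hold: (i) the set $Y\subseteq\mathrm{conv}(X)$ contains a good point; (ii) $X$ contains a point within distance $r$ of $p_{opt}$.*

*Proof.* We reveal the batches in order and follow a walk with $x_t\in Y_t$. Let $x_0$ be the first point of $X_0$ with norm at most $r$. For $t=1,\dots,k$, stop if $x_{t-1}$ is good. Otherwise let $p$ be the first pivot for $x_{t-1}$ in $X_t$, and put $x_t=(1-\eta)x_{t-1}+\eta p$. The walk *fails* if a batch has no point of the requested kind.

By Lemma 1(b), every point of the walk satisfies

$$\|x_t\|^2\le(1-\eta)^t r^2.\tag{2}$$

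In particular $\|x_t\|\le r$, so a point of the walk that is not good has at least $\gamma n$ pivots. Together with (1), this shows that every request is met by at least $\gamma n$ points of $P$. The request made of a batch depends only on the earlier batches. Hence the walk fails with probability at most

$$(k+1)(1-\gamma)^b\le(k+1)e^{-\gamma b}\le 1/2.$$

Suppose it does not fail. Then $x_0$ gives (ii). If the walk stops early, it stops at a good point. Otherwise it reaches $x_k$, and (2) gives $\|x_k\|\le e^{-\eta k/2}r\le\eta r$. By Lemma 1(a), every pivot $p$ for $x_k$ then has $\|p\|<r$. By (1) there are fewer than $\gamma n$ such points, so $x_k$ is good. □

The main theorem now follows by counting.

**Theorem 3.** *Let $f$ satisfy Properties 1 and 2, let $P$ consist of $n$ points in $\mathbb R^d$, and let $0<\epsilon\le1$. From $O(\log^2(1/\epsilon)/\epsilon^{2+\alpha})$ uniform samples of $P$, the algorithm builds a set $Y$ of size $2^{O(\log^2(1/\epsilon)/\epsilon)}$ in time $2^{O(\log^2(1/\epsilon)/\epsilon)}d$. With probability at least $1/2$, some $y\in Y$ satisfies $G(y)\le(1+\epsilon)G(p_{opt})$.*

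*Proof.* The guarantee follows from Theorem 2 and Lemma 2. We have $k=O(\log(1/\epsilon)/\epsilon)$ and $b=O(\log(1/\epsilon)/\epsilon^{1+\alpha})$. The algorithm draws $(k+1)b$ samples. It forms at most

$$b+b^2+\dots+b^{k+1}\le 2b^{k+1}=2^{O(\log^2(1/\epsilon)/\epsilon)}$$

points, each in time $O(d)$. □

*Proof of Theorem 1.* The function $f_{truth}$ is non-negative and increasing. The ratio $f_{truth}(\ell)/\ell^2$ equals $1$ on $(0,1]$. For $u=\ell^2\ge1$ it equals $(1+\ln u)/u$, whose derivative in $u$ is $-(\ln u)/u^2\le0$. So the ratio is non-increasing, and Property 2 holds with $\alpha=2$.

Apply Theorem 3, evaluate $G$ on $Y$ in time $O(|Y|nd)$, and return the best point. The second time bound follows from $|Y|n\le|Y|^2+n^2$. □

*Remark 1.* The proof never uses the optimality of $p_{opt}$, so the guarantee holds against any fixed point of $\mathbb R^d$. Taking $b=\lceil\gamma^{-1}\ln((k+1)/\delta)\rceil$ lowers the failure probability to $\delta$.

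*Remark 2.* Theorem 2 of [10] asserts that, with constant probability, (i) $\mathrm{span}(X)$ passes within distance $\epsilon L/(8\alpha)$ of $p_{opt}$, and (ii) $X$ has a point within distance $L$ of $p_{opt}$. Here $L$ is the length chosen in their Lemma 2.

That length is at least the $\lceil\epsilon n\rceil$-th smallest distance to $p_{opt}$. Hence $L\ge r$, and our (ii) implies theirs. Their (i) serves to place a $(1+\epsilon)$-approximate solution in the span and near a sample point, which our Theorem 2 and Lemma 2 provide directly.

The distance bound in their (i) does not hold in general. Take $\epsilon=1/2$ and $f(\ell)=\max\{1,\ell\}$, so that $\alpha=1$. In the plane, put $n-1\ge2$ points at the origin and one point at $(3,0)$. The unique minimizer is $(1,0)$, with cost $n+1$. Only the first case of their Lemma 2 applies, and it gives $L\le2$. With probability at least $1-|X|/n$ the sample misses $(3,0)$, and its span is then at distance $1>\epsilon L/8$ from the minimizer.

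The failure persists if $f$ is made strictly increasing by adding $\ell/n$, or if the coincident points are spread slightly along the vertical axis. The example does not affect the approximation guarantees of [10], which are proved in full above.
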